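# Stone Age Tree Coloring without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stone age model of Emek, Smula, and Wattenhofer, the nodes are identical finite automata that know nothing about the network and count the messages of each kind only up to a constant $b$. Their protocol for $3$-coloring trees uses $b=3$. Later work often takes $b=1$, so that a node learns only which messages are present. We determine how much counting tree coloring needs when outputs are irrevocable, as they are in that protocol. With $b=1$, no protocol $3$-colors all trees, even with unlimited time, infinitely many states, and a constant failure probability. Four colors suffice: for every $\varepsilon>0$, a finite automaton with $b=1$ properly $4$-colors every $n$-node tree in time $O(\log^{3+\varepsilon}n)$. With $b=2$, three colors can be obtained in time $O(\log n)$.

## 1 Introduction

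A cell may be able to sense a signal without being able to tell how many of its neighbors emit it. The *networked finite state machines (nFSM)* model of Emek, Smula, and Wattenhofer [7], also called the stone age model, expresses this limitation through a *bounding parameter* $b$. Every node runs the same randomized finite automaton and sees how many neighbors sent each letter, except that all numbers from $b$ upwards look alike.

The two main protocols of [7] use this parameter differently. The maximal independent set protocol has $b=1$ and therefore never counts. The protocol that $3$-colors trees in time $O(\log n)$ has $b=3$, which lets a node establish that at most two of its neighbors are still active. Can this assumption be removed?

**Irrevocable Outputs.** With $b=1$, a node can estimate its degree from the coin tosses of its neighbors. However, it cannot rule out that two neighbors have behaved identically so far, and in a large tree such coincidences are bound to occur. They do little harm if colors may be withdrawn: resampling a color upon every conflict eventually stabilizes even with two colors.

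We therefore study *irrevocable* outputs, which a node never changes once it has produced them. The formal definition in [7] does not impose this condition, but both protocols mentioned above satisfy it. Afek, Emek, and Kolikant [1] make it part of the model, together with $b=1$.

**Results.** We prove the following for protocols with irrevocable outputs.

1. With $b=1$, trees cannot be $3$-colored at all. Every protocol succeeds with probability only $e^{-\Omega(n)}$ on some infinite family of trees, whose degrees are bounded by a constant depending on the protocol. This holds even in a synchronous environment with unlimited time, memory, and message size, provided that the nodes are anonymous and receive no information about the tree (Theorem 4.5).
2. With $b=1$, for every $\varepsilon>0$, an nFSM protocol $4$-colors all trees without error in time $O(\log^{3+\varepsilon}n)$. No degree bound is needed (Theorem 5.7).
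3. With $b=2$, an nFSM protocol $3$-colors all trees without error in time $O(\log n)$ (Theorem 6.1).

Thus the bounding parameter in the coloring theorem of [7] can be lowered to $2$ and no further, and for protocols of polylogarithmic run-time, giving up counting costs exactly one color. The first two results are our main contribution, and the third is a short complement. We do not know whether four colors can be obtained in time $O(\log n)$ with $b=1$.

**Related Work.** Communication with $b=1$ corresponds to the set-broadcast model of Hella et al. [10]. They separate sets from multisets for deterministic algorithms, using a problem that is itself about counting neighbors. Esparza and Reiter [8] compare counting with non-counting automata, and halting with stabilizing ones, for decision problems. Emek, Seidel, and Wattenhofer [6] study the effect of irrevocability on computability in anonymous networks.

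In a beeping model where a sender can hear its neighbors, Métivier, Robson, and Zemmari [13] observe that one beeping neighbor cannot be told from two without error. They give error-free colorings with $O(\Delta+\log n)$ colors for maximum degree $\Delta$, and with $\Delta+1$ colors when $\Delta$ is known. We know of no earlier protocol without counting that irrevocably colors all trees with a constant number of colors, whatever its memory or run-time.

Our lower bound draws on the covering arguments of Angluin [2], the valency arguments of Fischer, Lynch, and Paterson [9], and the height function of a $3$-coloring. Heights and similar invariants underlie the lower bounds for $3$-coloring grids in [5, 11].

Our protocols use the classical color reduction by incomparable sets [15, 14], bit-by-bit competitions [12, 7], the removal of low-degree nodes [4], and local synchronization [3, 7]. The main new ingredient is a way of running an unbounded number of color reductions, and detecting their end, with constant memory per node.

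## 2 Model

The network is a finite undirected tree with $n$ nodes, and $N(v)$ denotes the neighborhood of $v$. The nodes have no identifiers and no input.

**Set Protocols.** A *set protocol* consists of a countable state set $Q$, an initial state $q_0$, and a probability distribution $\delta(q,R)$ on $Q$ for each $q\in Q$ and finite $R\subseteq Q$. It runs in synchronous rounds. A node in state $q$ draws its next state from $\delta(q,R)$, where $R$ is the *set* of its neighbors' current states. All draws are independent.

Some states are *output states* and carry a color. The outputs are *irrevocable* if an output state can be followed only by output states of the same color. We assume this throughout.

**Relation to the nFSM Model.** An nFSM node broadcasts letters from a finite alphabet and holds the last letter delivered from each neighbor. Its transitions depend on its state and on the number, truncated at $b$, of held copies of a letter specified by that state. An adversary chooses the step lengths and delivery delays.

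If all steps have length $1$ and all delays are $1/2$, an nFSM protocol with $b=1$ becomes a set protocol: add the last letter sent to the state. Lower bounds for set protocols therefore apply to it.

For upper bounds we use Theorems 3.1 and 3.4 of [7]. Together they turn a synchronous finite-state protocol that reads the truncated counts of all letters at once into an asynchronous nFSM protocol, with the same $b$ and a constant factor loss in run-time. In particular, every finite set protocol with rational transition probabilities yields an nFSM protocol with $b=1$.

**Correctness and Run-Time.** Our protocols terminate with probability $1$ and never output an improper coloring. Their run-time bounds hold in expectation and *with high probability (w.h.p.)*. The latter means probability at least $1-n^{-\gamma}$ for any fixed $\gamma$, with hidden constants depending on $\gamma$.

## 3 A Convenient Transformation

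Our $4$-coloring protocol uses nested loops that different nodes leave at different times. No node can detect that a loop has ended everywhere. We show that the designer may nevertheless assume a global barrier after every loop.

**Programs.** Each node has a memory of constant size. A *program* is built from *steps* by sequential composition and loops, and each of its parts is executed by a set of *participants*. All nodes participate in the program as a whole.

In a step, each participant sees the set of memory contents of its participating neighbors and updates its own memory, possibly using a constant number of coin tosses. All participants of a loop take part in its first iteration. After each iteration, those whose memory satisfies the exit condition *leave* the loop and take no part in its later iterations. The loop ends when all have left. The *length* of an execution is the number of steps performed.

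**Lemma 3.1.** *Every program can be simulated by a finite set protocol. If the simulated execution has length $t$, then within $2t$ rounds every node is in a sink state that holds its final memory.*

*Proof.* Split each step into two operations: a *read*, which puts the observed set in a buffer, and a *write*, which updates the memory. The *address* of an operation lists, from the outermost construct inwards, its position in each enclosing sequence and its iteration number in each enclosing loop. The program performs operations in lexicographic order of their addresses.

Let $\alpha(v)$ be the address of the next operation in which $v$ participates, or $\infty$ if there is none. Node $v$ can update $\alpha(v)$ by itself. In each round, an unfinished node $v$ performs its next operation if $\alpha(v)\le\alpha(u)$ for all $u\in N(v)$. Hence no node has ever performed an operation whose address exceeds the current address of a neighbor.

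It follows that when $v$ reads, its participating neighbors are exactly those whose address is this read or the matching write, and none of them has performed that write yet. So the simulation is faithful. In each round all nodes of globally least address advance, so $2t$ rounds suffice.

Finally, iteration numbers can be stored modulo $3$. Suppose that the addresses $\alpha(u)<\alpha(v)$ of two neighbors first differ in an iteration number, with values $j'<j$. Node $v$ has performed an operation in iteration $j-1$ of this loop, so $j'=j-1$. The first difference between the addresses, and its sign, are therefore visible modulo $3$. ∎

## 4 Three Colors without Counting

Fix a set protocol with irrevocable outputs in $\mathbb Z_3$. We show that it fails to color some trees. All trees in this section have at least two nodes.

**Outline of the Main Ideas.** A proper $3$-coloring of a path is a walk around a triangle. We first find an execution in which the endpoints of a path are colored but the winding of this walk is still undecided. We then replicate the path along a comb, so that consecutive copies overlap. Nodes that cannot count do not notice the replication. If the overlap is chosen correctly, fixing the winding of one copy fixes that of the next. This effect would travel arbitrarily far in bounded time, which is impossible.

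**Partial Executions.** A *partial execution* $x$ on a tree $T$ gives each node $v$ a *history* $x_v=(x_v(0),\dots,x_v(t_v))$ of *length* $t_v\ge0$, subject to the following conditions:

- $x_v(0)=q_0$, and $|t_u-t_v|\le1$ for adjacent $u,v$;
- for $1\le s\le t_v$, the state $x_v(s)$ has positive probability under $\delta\big(x_v(s-1),\{x_u(s-1):u\in N(v)\}\big)$.

It is *level* if all lengths are equal. By repeatedly advancing a node with a shortest history, we can prolong any partial execution to a level one of any sufficiently large length.

A partial execution $y$ on $T'$ *extends* $x$ if $T$ is a subtree of $T'$ and $x_v$ is a prefix of $y_v$ for every $v\in T$. This relation is transitive, and we identify isomorphic executions. A partial execution is *successful* if all its nodes have outputs and these form a proper coloring. It is *dead* if it has no successful extension. Our aim is to find a dead one.

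**Combs.** Let $uv$ be an edge of $T$. The *comb* $K$ of order $M$ along $uv$ has a *spine*, which is a path of $M$ edges whose nodes are alternately copies of $u$ and $v$. Each copy of $u$ carries its own copy of the component of $u$ in $T-uv$, and likewise for $v$.

The natural map $\varphi:K\to T$ sends $N(p)$ *onto* $N(\varphi(p))$ for every node $p$. The $i$th spine edge and the components carried by its endpoints form a copy $T_i$ of $T$. Consecutive copies share one of these two components.

Let $x$ be a partial execution on $T$, and let $y,z$ be level extensions of $x$ of a common length $\tau\ge1$. Let $\theta,\theta':K\to\{0,\dots,\tau\}$ change by at most $1$ along each edge and have disjoint, non-adjacent supports. Define $x[\theta,\theta']$ as follows.

- If $\theta(p)>0$, give $p$ the prefix of $y_{\varphi(p)}$ of length $\max\{t_{\varphi(p)},\theta(p)\}$. Attach to $p$ a copy of every branch outside $T$ that hangs from $\varphi(p)$ in the tree of $y$. Give the attached nodes their $y$-histories, cut to the same length as that of $p$.
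- If $\theta'(p)>0$, do the same with $\theta'$ and $z$.
- Give every other node $p$ of $K$ the history $x_{\varphi(p)}$.

**Lemma 4.1.** *$x[\theta,\theta']$ is a partial execution, and it extends the copy of $x$ on every $T_i$.*

*Proof.* On $K$ the lengths are $\max\{t_{\varphi(p)},\theta(p),\theta'(p)\}$, which changes by at most $1$ along each edge. The length does not change along the attached edges.

Consider a node in the support of $\theta$ or in a branch attached to that support. Its neighborhood maps onto the neighborhood of its original in the tree of $y$. The node and all its neighbors carry prefixes of their $y$-histories. Hence it sees the same sets as its original does in $y$, and its transitions are legal. The same applies to $\theta'$ and $z$. Any other node $p$ sees, in its $t_{\varphi(p)}$ rounds, the same sets as $\varphi(p)$ does in $x$. The second assertion is immediate. ∎

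We apply the lemma with $M=2\tau+3$ and
$$\theta_i(p)=\max\{0,\ \tau-\operatorname{dist}(p,T_i)\},\qquad i\in\{1,M\}.$$
The supports of $\theta_1$ and $\theta_M$ are disjoint and non-adjacent, since $\operatorname{dist}(T_1,T_M)=2\tau+1$. Writing $0$ and $\tau$ for constant functions, note that both $x[\tau,0]$ and $x[\theta_1,\theta_M]$ extend $x[\theta_1,0]$.

**Windings.** Let $c=(c_0,\dots,c_\ell)$ be a proper $3$-coloring of a path $P=(v_0,\dots,v_\ell)$. Define its *heights* by $h_0(c)=0$ and $h_{i+1}(c)=h_i(c)\pm1$, where the increment is congruent to $c_{i+1}-c_i$ modulo $3$. Its *winding* is $w(c)=h_\ell(c)$. We have $w(c)\equiv c_\ell-c_0\pmod 3$ and $w(c)\equiv\ell\pmod 2$. So the colors of the endpoints determine the winding modulo $6$.

Suppose that both endpoints of $P$ have outputs in $x$. Let $X(x,P)$ be the set of colorings of $P$ that occur in successful extensions of $x$. The pair $(x,P)$ is *bivalent* if $w$ takes at least two values on $X(x,P)$.

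**Lemma 4.2.** *If no partial execution is dead, then a bivalent pair exists.*

*Proof.* Let $x$ be the execution of length $0$ on a single edge $uv$. Let $y$ be a successful level extension of $x$, and obtain $z$ from $y$ by exchanging the names of $u$ and $v$. The comb is now a path $P$ with an odd number $M$ of edges, and its endpoints have outputs in $x'=x[\theta_1,\theta_M]$.

The reflection of $P$ extends to an automorphism of $x'$. Hence the nonempty set $X(x',P)$ is closed under reversal. Reversal negates the winding, and the winding is odd, so it takes at least two values. ∎

The next lemma selects the edge along which to build the comb.

**Lemma 4.3.** *Let $X$ be a set of proper $3$-colorings of $(v_0,\dots,v_\ell)$ that agree at both endpoints, and suppose that $w$ takes at least two values on $X$. Then there are a value $w^*\in w(X)$ and an index $0\le j<\ell$ with the following property. The set $X^*=\{c\in X:w(c)=w^*\}$ has strictly fewer restrictions to $(v_0,\dots,v_j)$ than $X$ has, and also strictly fewer restrictions to $(v_{j+1},\dots,v_\ell)$.*

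*Proof.* Let $w^+$ and $w^-$ be the largest and smallest windings in $X$, so that $w^+-w^-\ge6$. Taking extrema over $X$, put
$$f_i=\min h_i+\max\,(w-h_i),\qquad g_i=\max h_i+\min\,(w-h_i).$$
Then $f_0=w^+$ and $g_0=f_\ell=w^-$. Both sequences change by at most $2$ from one index to the next. Note that $h_j$ depends only on the restriction to $(v_0,\dots,v_j)$, and $w-h_{j+1}$ only on the restriction to $(v_{j+1},\dots,v_\ell)$.

If a coloring of winding $w^+$ minimizes $h_j$, then $f_j\ge w^+$. If one minimizes $w-h_{j+1}$, then $g_{j+1}\ge w^+$. So $w^*=w^+$ has the required property whenever
$$f_j<w^+\quad\text{and}\quad g_{j+1}<w^+.\tag{1}$$
Similarly, if a coloring of winding $w^-$ maximizes $h_j$, then $g_j\le w^-$, and if one maximizes $w-h_{j+1}$, then $f_{j+1}\le w^-$. So $w^*=w^-$ has the required property whenever
$$g_j>w^-\quad\text{and}\quad f_{j+1}>w^-.\tag{2}$$

Let $j$ be the least index with $f_j<w^+$ or $g_j>w^-$. It exists because $f_\ell<w^+$, and it is positive. Since $f_j\ge f_{j-1}-2\ge w^+-2>f_\ell$, we have $j<\ell$. Moreover,
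$$f_{j+1}\ge w^+-4>w^-\qquad\text{and}\qquad g_{j+1}\le w^-+4<w^+.$$
Hence (1) or (2) holds. ∎

**Lemma 4.4.** *Some partial execution is dead.*

*Proof.* Suppose not. By Lemma 4.2, we can choose a bivalent pair $(x,P)$ for which $X=X(x,P)$ has the fewest elements. Take $j$ and $X^*$ from Lemma 4.3. Let $y$ be a successful extension of $x$ that colors $P$ by some $c^*\in X^*$, and let $z$ be one that colors $P$ by some $c'\notin X^*$. Prolong both to level executions of the same length $\tau$.

Form the comb of order $M=2\tau+3$ along $v_jv_{j+1}$. Let $P_i$ be the copy of $P$ in $T_i$, and put
$$X_i=X\big(x[\theta_1,0],P_i\big).$$
Lemma 4.1 gives $X_i\subseteq X$. By minimality, either $X_i=X$ or $w$ is constant on $X_i$. The extension $x[\tau,0]$ colors every $P_i$ by $c^*$ and is not dead, so $c^*\in X_i$. Thus for every $i$,
$$X_i=X\qquad\text{or}\qquad X_i\subseteq X^*.$$

The path $P_1$ is already colored in $x[\theta_1,0]$, so $X_1=\{c^*\}$. The extension $x[\theta_1,\theta_M]$ colors $P_M$ by $c'$ and is not dead, so $X_M=X$. Hence some $i$ satisfies $X_i\subseteq X^*$ and $X_{i+1}=X$.

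The paths $P_i$ and $P_{i+1}$ share their copy of $(v_0,\dots,v_j)$ or their copy of $(v_{j+1},\dots,v_\ell)$. The sets $X_i$ and $X_{i+1}$ arise from the same successful extensions, so they have the same restrictions to the shared part. This contradicts Lemma 4.3. ∎

**Amplifying the Failure.** Let $x$ be dead, and prolong it to a level execution of length $\tau$, which is also dead. Run the protocol on a comb of its tree, now of arbitrarily large order $M$. The comb has $n=\Theta(M)$ nodes, and its degrees are bounded independently of $M$.

Let $\mathcal E_i$ be the event that $T_i$ follows $x$ during the first $\tau$ rounds. It has positive probability, because the histories $x_{\varphi(p)}$ form a partial execution on the comb. It depends only on the structure and the random choices within distance $\tau$ of $T_i$. Only finitely many such structures occur, so $\mathbb P(\mathcal E_i)\ge\beta$ for some $\beta>0$ independent of $i$ and $M$.

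The events $\mathcal E_i$ with $i$ divisible by $2\tau+3$ involve disjoint sets of nodes and are therefore independent. If any of them occurs, the run cannot succeed. So the success probability is at most $(1-\beta)^{\lfloor M/(2\tau+3)\rfloor}$, and we obtain the following.

**Theorem 4.5.** *For every set protocol with irrevocable outputs in three colors, there are constants $\eta>0$ and $\Delta$, and arbitrarily large trees of maximum degree at most $\Delta$, on which the protocol ever outputs a proper coloring with probability at most $e^{-\eta n}$. In particular, no nFSM protocol with $b=1$ and irrevocable outputs $3$-colors all trees.*

## 5 Four Colors without Counting

We now design a program, in the sense of Section 3, that $4$-colors every tree.

**Outline of the Main Ideas.** A node cannot establish that it has only one relevant neighbor, but it can establish that all its relevant neighbors have the same color. This suffices to reduce six colors to four, working inwards from the leaves. Repeating the reduction turns any proper coloring by integers into a $4$-coloring, provided that each node has a counter.

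A finite automaton cannot store such a counter. We therefore compute labels of constant size from which the network can regenerate the counters, as points in time, whenever they are needed. This takes time polynomial in the diameter and in $\log n$. A randomized preprocessing makes the diameter polylogarithmic, and its mistakes affect only the run-time.

Up to and including Lemma 5.5, we work on a forest $F$ with at most $n$ nodes whose longest path has $D$ nodes.

**The Countdown.** Fix a bijection $S$ from $\{1,\dots,6\}$ to the two-element subsets of $\{1,2,3,4\}$. In the *countdown*, every node $v$ has a counter $k(v)$ and a color $a(v)\in\{1,\dots,6\}$. There are two admissible starts:

- **(A)** $k$ is a proper coloring by positive integers, and $a\equiv5$;
- **(B)** $k\equiv1$, and $a$ is a proper coloring.

The countdown proceeds in synchronous *stages*. A node $v$ with $k(v)\ge1$ *moves* if

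- **(C1)** no neighbor has a larger counter, and
- **(C2)** all neighbors with counter $k(v)$ have the same color $a'$.

When it moves, $v$ decrements its counter and replaces $a(v)$ by the least element of $S(a(v))\setminus S(a')$. If no neighbor has counter $k(v)$, it takes the least element of $S(a(v))$.

**Lemma 5.1.** *From either start, all moves are well defined. If the largest initial counter is $G$, then after $D+2G$ stages all counters are $0$ and $a$ is a proper $4$-coloring.*

*Proof.* Let $a_i(v)$ be the color that $v$ holds while its counter is $i$. We claim that $a_i(u)\ne a_i(v)$ for adjacent $u,v$ whenever both are defined.

Suppose first that one of the two starts at $i$. Under (A), its color is $5$, while the other has moved and has a color at most $4$. Under (B), the claim holds by assumption. Otherwise both have moved from $i+1$, say $u$ no later than $v$. When $u$ made this move, the counter of $v$ was at least $i+1$, and hence exactly $i+1$ by (C1). Thus $a_i(u)\notin S(a_{i+1}(v))$, whereas $a_i(v)\in S(a_{i+1}(v))$.

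This proves the claim for every sequence of well-defined moves. The claim gives $a'\ne a(v)$ at the next move, so that move is well defined too. For $i=0$ it shows that the final coloring is proper.

For the time bound, root each tree of $F$, and for $1\le i\le G$ put
$$t(v,i)=D-\operatorname{depth}(v)+2(G-i)\ge1.$$
We show by induction on $t(v,i)$ that $k(v)<i$ after $t(v,i)$ stages. One stage earlier, the children of $v$ have counters below $i$. At that time $v$ and its parent have counters at most $i$, by the inductive hypothesis for $i+1$, or trivially if $i=G$. So if $k(v)=i$, then $v$ moves. ∎

**Ranks.** A function $r$ from the nodes to $\mathbb Z_{\ge0}$ is a *ranking* if

- **(R1)** adjacent nodes have different ranks;
- **(R2)** every node of rank $j>0$ has a neighbor of rank $j-1$;
- **(R3)** a node of even rank $j$ has no neighbor of rank greater than $j+1$.

By (R2), all ranks are less than $D$.

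We construct a ranking by a loop with *phases* $i=0,1,\dots$. Let $F_i$ be the forest induced by the participants of phase $i$. Some participants are *candidates*, and in phase $0$ all are. Two candidates are *rivals* if a walk of exactly three edges joins them in $F_i$. Adjacent candidates are rivals, and no node is its own rival, since $F$ is bipartite. By relaying a flag three times, a candidate can learn whether it has a rival that raised the flag.

The phase begins with an inner loop called a *contest*. In each iteration every candidate tosses a fair coin, and it withdraws its candidacy if it tossed $0$ and some rival tossed $1$. The candidates then test whether they still have rivals. A node leaves the contest when neither it nor any neighbor is a candidate with a rival. Thus all three-edge walks between remaining rivals stay available for relaying.

Let $A_i$ be the set of surviving candidates, and let $B_i$ be the set of their neighbors in $F_i$. The nodes of $A_i$ get rank $2i$ and those of $B_i$ get rank $2i+1$. They store their ranks modulo $4$ and leave the outer loop. Their unranked neighbors become the candidates of phase $i+1$.

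**Lemma 5.2.** *The construction computes a ranking, stored modulo $4$, in at most $D$ phases. Conditioned on any past, a phase has length $O(\log n)$ in expectation and w.h.p.*

*Proof.* Two rivals both survive $t$ iterations with probability at most $2^{-t}$. So a contest has more than $t\ge1$ iterations with probability at most $n^22^{-t}$.

A candidate withdraws only if one of its rivals survives that iteration. Hence every component of $F_i$ that contains a candidate meets $A_i$. If this holds for all components of $F_i$, then every component of $F_{i+1}$ is adjacent to a newly ranked node and so contains a candidate. By induction, every phase ranks some node.

The set $A_i$ contains no rivals, so it is independent and disjoint from $B_i$. An edge inside $B_i$ would give a three-edge walk between nodes of $A_i$, so $B_i$ is independent too. This gives (R1). Property (R3) holds by the definition of $B_i$. Every node of $B_i$ is adjacent to $A_i$, and every candidate of phase $i+1$ is adjacent to $B_i$. This gives (R2), and with it the bound on the number of phases. ∎

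**Sweeps.** We speak of *lower* and *higher* neighbors according to rank. A set of nodes is *closed* if it contains all lower neighbors of its members.

A *sweep* is a loop with iterations $j=0,1,\dots$, counted modulo $4$. A participant $v$ *fires* in iteration $j$ if $r(v)\equiv j\pmod4$ and one of the following holds:

- $j$ is even, and no neighbor of rank congruent to $j-1$ modulo $4$ participates in this iteration;
- $j$ is odd, and some neighbor fired in iteration $j-1$.

A node that fires reports to its participating neighbors in one further step and then leaves the sweep.

**Lemma 5.3.** *If the participants of a sweep form a closed set, then each participant $v$ fires in iteration $r(v)$.*

*Proof.* Suppose that the assertion correctly describes the iterations before $j$. Consider a remaining participant $v$ with $r(v)\equiv j\pmod 4$. Then $r(v)=j$ or $r(v)\ge j+4$.

Let $j$ be even. If $r(v)=j$, then by (R3) all its neighbors of rank congruent to $j-1$ have rank at most $j-1$. They have left, so $v$ fires. If $r(v)\ge j+4$, then by (R2) and closedness a neighbor of rank $r(v)-1$ still participates, so $v$ does not fire.

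Let $j$ be odd. If $r(v)=j$, then by (R2) and closedness a neighbor fired in iteration $j-1$, so $v$ fires. If $r(v)\ge j+4$, then by (R3) it has no neighbor of rank $j-1$, so it does not fire. ∎

A sweep thus has length $O(D)$. When a node fires, it has heard the set of reports of all its lower neighbors, and it sees whether any higher neighbor participates.

To repeat sweeps safely, we use *patient loops*. Each iteration of a patient loop contains a sweep by all its participants. A node leaves after an iteration if it has completed its own task and no higher neighbor took part in that iteration.

If the initial participants form a closed set, then so do the participants of every iteration. Once all tasks are complete, the participants of largest rank leave in each iteration, so the loop ends within $D$ more iterations.

**Recovering the Counters.** Let $g(v)$ be the least positive integer that differs from $g(u)$ for all lower neighbors $u$ of $v$. Then $g$ is a proper coloring with $g(v)\le r(v)+1\le D$. We simulate the countdown from start (A) with $k=g$.

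Between stages, node $v$ stores only $r(v)\bmod4$, its color $a(v)$, whether it has moved, whether $k(v)=0$, and, if it has moved, $k(v)\bmod3$. Define
$$m(v)=\min\Big(\{g(v)\}\cup\{g(u): u\text{ is a lower neighbor of }v\text{ that has moved}\}\Big).$$

**Observation 5.4.** *Before every stage, $k(v)\le m(v)\le k(v)+2$.*

*Proof.* Clearly $k(v)\le g(v)$. When a neighbor $u$ first moved, (C1) gave $k(v)\le g(u)$. This proves the first inequality.

For the second we may assume $m(v)\ge3$. Since $m(v)-1<g(v)$, some lower neighbor $u$ has $g(u)=m(v)-1$. By the definition of $m(v)$, this neighbor has never moved. By (C1), node $v$ has therefore never moved from a counter value below $m(v)-1$. Hence $k(v)\ge m(v)-2$. ∎

Each stage is one iteration of an outer patient loop, in which the task of $v$ is to reach $k(v)=0$. Within a stage we run an inner patient loop with iterations $i=1,2,\dots$, each consisting of a sweep followed by a *comparison step*. The nodes keep track of $i\bmod 3$ and of $\min\{i,4\}$.

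When $v$ fires in the sweep of iteration $i$, it determines whether $g(v)=i$. This is the case exactly if it has not found $g(v)$ in an earlier iteration and no lower neighbor $u$ reported $g(u)=i$ in this sweep. It reports the answer together with whether it has moved. In this way $v$ recognizes the iteration $i=m(v)$.

At that point $v$ knows the number $k(v)+2-m(v)$, which lies in $\{0,1,2\}$ by Observation 5.4. If $v$ has not moved, then $k(v)=m(v)=g(v)$ and the number is $2$. Otherwise the residues modulo $3$ determine it. Hence $v$ can *ring* in the comparison step of iteration $k(v)+2$. Ringing is its task in the inner loop.

Suppose that $k(v)\ge1$. When $v$ rings, its neighbors with the same counter ring too, and it sees their set of colors. Its neighbors with larger counters are exactly the participating neighbors that have yet to ring. An absent neighbor has either rung earlier or left the outer loop with counter $0$.

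So $v$ can evaluate (C1) and (C2), and it carries out any resulting move after the inner loop. The iteration in which it rang tells it $k(v)\bmod3$ and whether $k(v)=1$, so it can update everything it stores.

By Lemma 5.1, the outer loop has $O(D)$ iterations. Each inner loop has $O(D)$ iterations, and each sweep has length $O(D)$. We have proved the following.

**Lemma 5.5.** *There is a program that properly $4$-colors every forest. It consists of at most $D$ phases of the ranking construction, followed by $O(D^3)$ steps.*

**Cutting the Long Paths.** We return to the input tree. Fix an integer $\kappa\ge1$ and put $p=8^{-\kappa}$.

Every node $v$ picks $c(v)\in\{5,6\}$ uniformly at random and enters a loop. In each iteration, every participant *consents* with probability $p$, independently of everything else. A node leaves if all its participating neighbors consent. Let $U(v)$ be the set of neighbors that participate in the last iteration of $v$. Node $v$ joins the set $Z$ if $c(u)\ne c(v)$ for all $u\in U(v)$, which it can check in that iteration.

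For every edge $uv$ we have $u\in U(v)$ or $v\in U(u)$. Hence $c$ is always a proper coloring of $Z$. Let $L$ be the largest number of nodes on a path that does not contain three consecutive nodes of $Z$.

**Lemma 5.6.** *The loop has $O(\log n)$ iterations in expectation and w.h.p. Moreover, $L=O(\log^{1+1/\kappa}n)$ w.h.p.*

*Proof.* At least half the nodes of any forest have degree at most $2$, and a participant with at most two participating neighbors leaves with probability at least $p^2$. So the loop outlasts $t$ iterations with probability at most $n(1-p^2/2)^t$. Fix a positive integer $t_0=O(\log n)$ such that it ends within $t_0$ iterations w.h.p.

Let $d$ be the least integer with $t_0p^d\le1/48$, so that $8^d=O(\log^{1/\kappa}n)$. Call $v$ *heavy* if it leaves within $t_0$ iterations and $|U(v)|\ge d$.

Any $s$ nodes with disjoint neighborhoods are all heavy with probability at most $48^{-s}$. Indeed, there are $t_0^s$ ways to prescribe the iterations in which they leave. Given the past, a node with at least $d$ participating neighbors leaves with probability at most $p^d$. Within one iteration, these events are conditionally independent for nodes with disjoint neighborhoods. So each prescription contributes at most $p^{ds}$.

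Now fix a path of $10s$ nodes. Split it into $2s$ blocks of five nodes, and call the middle three nodes of each block a *triple*. Nodes of different triples are at distance at least $3$, so their neighborhoods are disjoint. The probability that at least $s$ triples contain a heavy node is therefore at most
$$\binom{2s}{s}3^s\,48^{-s}\le4^{-s}.$$

Condition on any outcome of the consents for which the loop ends within $t_0$ iterations and at least $s$ triples contain no heavy node. Such a triple lies in $Z$ if at most $3d$ specified edges incident to it are bichromatic under $c$. These edge sets are disjoint for different triples. The edges of a tree are bichromatic independently with probability $1/2$, and $c$ is independent of the consents. Thus no triple lies in $Z$ with probability at most $\exp(-s\,8^{-d})$.

Take $s$ to be a sufficiently large multiple of $\log^{1+1/\kappa}n$, and apply a union bound over the at most $n^2$ paths. ∎

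**The Protocol.** The complete program has three parts.

1. Compute $Z$ and $c$.
2. Run the program of Lemma 5.5, ignoring all edges incident to $Z$. Let $a(v)$ be the resulting color for $v\notin Z$, and let $a(v)=c(v)$ for $v\in Z$. This is a proper $6$-coloring of the tree.
3. Run the countdown on the whole tree from start (B), and output the resulting colors. This is a single loop that a node leaves when it moves.

By Lemma 5.1, the output is always a proper $4$-coloring. The forest in part 2 has $D\le L$.

We claim that part 3 takes at most $L$ stages. Suppose that $v_0$ has not moved after $t$ stages. We construct a walk $v_0,\dots,v_t$ in which $v_i$ has not moved after $t-i$ stages. For $i<t$, node $v_i$ failed (C2) in stage $t-i$. So it has two neighbors of different colors that had not moved after $t-i-1$ stages. Let $v_{i+1}$ be one of them, chosen for $i\ge1$ so that its initial color differs from that of $v_{i-1}$.

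This walk never backtracks, so it is a path. It does not contain three consecutive nodes of $Z$, since their colors would be $5,6,5$ or $6,5,6$. Hence $t<L$, as claimed.

By Lemmas 5.2, 5.5 and 5.6, the length of the program is w.h.p.
$$O(L\log n+L^3)=O(\log^{3+3/\kappa}n).$$
The same bound holds in expectation, because $L\le n$ always and Lemma 5.6 can be applied with failure probability $n^{-3}$. Choosing $\kappa\ge3/\varepsilon$, and applying Lemma 3.1 and the transformations cited in Section 2, we obtain the following.

**Theorem 5.7.** *For every $\varepsilon>0$, there is an nFSM protocol with $b=1$ and irrevocable outputs that $4$-colors every $n$-node tree, without error and with run-time $O(\log^{3+\varepsilon}n)$.*

## 6 Three Colors by Counting to Two

With $b=2$, a node can certify that its degree is small, provided that its neighbors happen to send distinct letters. This is enough to remove low-degree nodes as in [4] and then color them in reverse order. We describe a synchronous protocol whose phases take a constant number of rounds.

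**The Protocol.** All nodes are initially *active*. In each phase, every active node sends one of the letters $0,1,2$, chosen uniformly at random. A node that sent $0$ starts *waiting* if, among its active neighbors, none sent $0$, at most one sent $1$, and at most one sent $2$. These active neighbors are its *parents*, and it records their number $d\le2$. As soon as a waiting node has at least $d$ colored neighbors, it outputs the least color that no neighbor has. All these tests are available with $b=2$.

**Correctness and Run-Time.** Adjacent nodes never start waiting in the same phase, so every edge joins a node to one of its parents. By induction on time, a node is colored only after all its parents. Indeed, while a node is uncolored, so are its children, and hence any $d$ colored neighbors must be its parents. The coloring is therefore proper and uses at most three colors.

At least half of the active nodes have at most two active neighbors, and each of these starts waiting with probability at least $2/27$. So some node is still active after $t$ phases with probability at most $n(26/27)^t$. If no node is active after $t$ phases, then every chain of parents has at most $t$ nodes, and all nodes are colored within $t$ further phases.

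**Theorem 6.1.** *There is an nFSM protocol with $b=2$ and irrevocable outputs that $3$-colors every $n$-node tree, without error and with run-time $O(\log n)$.*

Two colors require time $\Omega(n)$ for every $b$. On a path of odd length greater than $2t$, the states of the two endpoints after $t$ synchronous rounds are independent and identically distributed, so they have output opposite colors with probability at most $1/2$. Together with our three theorems, this determines the number of colors for every bounding parameter.

**Corollary 6.2.** *The least number of colors with which an nFSM protocol with irrevocable outputs can color all trees in polylogarithmic run-time is $4$ if $b=1$, and $3$ if $b\ge2$.*
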